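\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nm}[1]{\|#1\|_{(K)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\algorithmicrequire}{\textbf{input}}
\renewcommand{\algorithmicensure}{\textbf{output}}

\title{Learning the Best Combination of Resolutions\\ from Unbounded Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time series can be predicted from its past at several resolutions. Yang and Ding combined $R$ such predictors so as to match the best single one asymptotically, assuming stationarity and a fourth moment. We replace the best single resolution by the best convex combination of resolutions, and we determine the cost of reaching it.
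We first construct a predictor for a known error scale, and then remove all tuning. On every sequence, and for every $K$, its regret against combinations of $K$ resolutions is bounded by an explicit rearrangement-invariant norm of the squared errors. For every decreasing profile of error sizes, this norm is the minimax regret up to universal constants.
Finally, we derive the minimax excess error over $N$ steps under $p$ moments and arbitrary dependence. For $2<p\le4$ it is $(\log R/N)^{1-2/p}$, so the best combination costs no more than the best single resolution. For $p>4$ it is $R^{1-4/p}N^{-(1-2/p)}$ if $R\le\sqrt N$, and $\sqrt{\log(eR^2/N)/N}$ otherwise.
\end{abstract}

\section{Introduction}

Hourly, daily and monthly records of the same quantity lead to different predictions, and it is rarely clear in advance which to trust. Yang and Ding \cite{YD} proposed the algorithm Mr-split, which combines $R$ such predictions by exponential weights on a capped squared loss. Their main result (Theorem~2 there) states that its limiting mean squared error is at most that of the best resolution. It assumes asymptotically stationary errors, a fourth moment for the error of the combined predictor, and a known horizon $N$. Its proof leaves a remainder of order $(\log R/N)^{1/6}$.

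A mixture of resolutions can be much more accurate than each of its components, so we use the best mixture as the benchmark. The difficulty is that both the outcomes and the predictions are unbounded, and that different resolutions may make their large errors at different times. We characterize the minimax regret of this problem up to universal constants, for every $R$, every $N$, every mixture size and every decreasing profile of error sizes (Theorem~\ref{thm:main}). One predictor without parameters attains all these bounds. It also attains the minimax rate under every moment condition, with no stationarity or mixing (Theorem~\ref{thm:rates}). The predictor differs from Mr-split, and it is not computationally efficient.

\medskip
{\bf Related Work}:
The closest result is that of Giraud, Roueff and Sanchez-Perez \cite{GRS}. For dependent data and predictors dominated by a common envelope, they obtain the excess error $(\log R/N)^{1/2}$ against convex combinations under four moments. Against single predictors they obtain $(\log R/N)^{1-2/p}$ under $p$ moments, and note that they know of no matching lower bound. They also discuss improved convex bounds for small $R$. Their learning rates use $N$, $p$ and the moment bound. Fourth moments also appear in the consistency theorem of \cite{GO}.

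For independent data and bounded predictors, the optimal rates of convex and sparse convex aggregation are due to Tsybakov \cite{Ts} and Lounici \cite{Lo}. Heavy tails in the independent setting are studied in \cite{Au,Me}. Gerchinovitz and Yu \cite{GY} treat bounded individual sequences, where the regret changes regime at $R=\sqrt N$. Range-adaptive algorithms \cite{dR,Ge} allow unbounded data, with bounds that involve maxima over time or over experts. Moulin, Esposito and van der Hoeven \cite{MEH} show that such maxima can dominate the regret. They, and Shibukawa and Ito \cite{SI}, obtain adaptive optimal rates for heavy-tailed linear losses. Those rates compare with a single expert and assume bounds on \emph{conditional} moments, which typically fail under volatility clustering.

Our upper bound uses defensive forecasting \cite{Vo06,CKZV}, a self-normalized supermartingale \cite{BT}, the Vovk--Azoury--Warmuth forecaster \cite{Vo01,AW}, and Maurey's sampling argument in a PAC-Bayesian form (compare \cite{Ts,DT}). We add a decomposition of the outcome into amplitude bands, and a sampling scheme whose cost is summable over the bands. The lower bounds use the block device of Montgomery-Smith \cite{MS} and the inequalities of van Trees and Fano \cite{TsB}.

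\medskip
{\bf Notation}:
Let $R\ge2$. At time $t$ the predictions $\hat x_{1,t},\dots,\hat x_{R,t}$ are revealed, the learner outputs $\hat x_{0,t}$, and then $x_t$ is revealed. The $R$ predictions are arbitrary real numbers. They may be the nearest neighbor predictions of \cite{YD}, and they may use exogenous data. Put $e_{r,t}=x_t-\hat x_{r,t}$ and $e_r^2=(e_{r,t}^2)_{t\le N}$, and similarly for other sequences. Let $\Delta_K$ be the set of probability vectors in $\mathbb R^R$ with at most $K$ nonzero entries. The regret against $w$ is
\[
\Reg_N(w)=\sum_{t=1}^N\Big\{(x_t-\hat x_{0,t})^2-\Big(x_t-\sum_r w_r\hat x_{r,t}\Big)^2\Big\}.
\]
For $w\in\Delta_K$, fix a set $I$ of size $K$ containing its support, and put
\[
\bar w_r=w_r+\one\{r\in I\}/K+1/R,\qquad\text{so that}\quad\sum_r\bar w_r=3 .
\]
We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. The $\ell_p$ norm is $|\cdot|_p$. The point of $[-\sqrt b,\sqrt b]$ nearest to $y$ is $[y]_b$.

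\section{Prediction for One Error Scale}

We first define the measure of error size that governs the problem. For $2\le K\le R$ and integers $\ell\ge1$, let
\[
L=\lfloor\log_2R\rfloor,\qquad \ell_0=\max\{1,\lceil\log_2(R/K)\rceil\},\qquad q_\ell=\ell R2^{-\ell}.
\]
Then $\ell_0\le L$, $\ell_0\asymp\log(eR/K)$, and $q_\ell$ is nonincreasing. Also $L\le q_L<2L$ and $K\ell_0/2\le q_{\ell_0}\le K\ell_0$. For a nonnegative summable sequence $s$ with decreasing rearrangement $s^*$, define
\begin{align}
A_\ell(s)&=\sup\Big\{\sum_nc_ns_n:\ 0\le c_n\le1,\ \sum_nc_n^2\le\ell,\ \sum_nc_n\le q_\ell\Big\},\label{eq:A}\\
\nm{s}&=\max_{\ell_0\le\ell\le L}A_\ell(s)+T_K(s),\qquad T_K(s)=\sum_{n\ge1}\frac{K}{K^2+n}\,s_n^*.\label{eq:norm}
\end{align}
For $K=1$ put $\|s\|_{(1)}=s_1^*+\dots+s_L^*$. Finite sequences are padded with zeros. These functionals are monotone, homogeneous, subadditive and invariant under permutations, and
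\begin{equation}\label{eq:basic}
\max_ns_n\le\|s\|_{(1)}\le\nm{s}\le\tfrac32|s|_1 .
\end{equation}

We center the data at the plain average $\bar x_t=R^{-1}\sum_r\hat x_{r,t}$ by setting
\[
y_t=x_t-\bar x_t,\qquad z_{r,t}=\hat x_{r,t}-\bar x_t,\qquad Z_t=[\min_rz_{r,t},\max_rz_{r,t}].
\]
Note that $0\in Z_t$. In this section $K\ge2$ and a scale $\Phi>0$ are given. The learner chooses a probability measure $P$ on $Y=\{y:y^2\le\Phi/8\}$. It then predicts $y_t$ by $\hat y_t(P)$, the point of $Z_t$ nearest to the mean of $P$.

To choose $P$, we split the outcome into bands. Let $\ell_j=\min\{2^j\ell_0,L\}$, let $J$ be the first index with $\ell_J=L$, and put $\beta_j=\Phi/q_{\ell_j}$. The functions
\[
h_-(y)=[y]_{\beta_0},\qquad h_j(y)=[y]_{\beta_{j+1}}-[y]_{\beta_j}\quad(0\le j<J),\qquad h_+(y)=y-[y]_{\beta_J}
\]
add up to $y$. A \emph{test} has an initial capital, which is multiplied at each time by a factor depending on $(y,P)$. A test that \emph{stakes $\xi$ on $h$} uses the factor
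\begin{equation}\label{eq:factor}
\exp\{\xi u-\tfrac12\xi^2v\},\qquad u=h(y)-E_Ph,\qquad v=u^2+\Var_Ph .
\end{equation}
For a given band, $u_t$ and $v_t$ denote these quantities at the realized pair $(y_t,P_t)$. There are three families of tests, each with total initial capital at most $1/3$.

\smallskip
\emph{Tail tests.} For $m\ge0$ let $b_m=2^{-m}\Phi/8$. Let $\gamma_m(y)$ equal $0$ for $y^2\le b_{m+2}$, equal $1$ for $y^2\ge b_{m+1}$, and be linear in $y^2$ in between. Test $m$ has initial capital $2^{-m-1}/3$ and factor $\exp\{\frac12E_P\gamma_m-\gamma_m(y)\}$.

\smallskip
\emph{Low band tests.} There is one test for each set $I\subset\{1,\dots,R\}$ of size $K$ and each vector $(\nu_r)_{r\in I}$ of positive integers with sum at most $2K$. There are at most $\binom RK4^K$ of them, and they share the capital $1/3$ equally. Define
\[
\phi_t=\big((\nu_rz_{r,t}/K)_{r\in I},\ \hat y_t(P)\big),\qquad
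\Sigma_t=\frac\Phi K\,\mathrm{Id}+\sum_{t'\le t}\phi_{t'}\phi_{t'}^T,\qquad H_t=\sum_{t'\le t}u_{t'}\phi_{t'},
\]
where past terms use the measures actually chosen. The test stakes $\zeta_t/(4\beta_0)$ on $h_-$, where $\zeta_t=\phi_t^T\Sigma_t^{-1}H_{t-1}$.

\smallskip
\emph{Middle band tests.} For $0\le j<J$ put
\[
\tau_j=\frac{\sqrt{\ell_j}}\Phi,\qquad\delta_j=\frac{2^{-\ell_{j+1}}}{16\sqrt{\ell_j}},\qquad\eta_j=R\delta_j\tau_j .
\]
Let $\pi_j(0)=1-\delta_j$ and $\pi_j(n)=\delta_j/\{n(n+1)\}$ for $n\ge1$. There is one test for each $j$, each integer $i\ge0$ and each $\nu\in\{0,1,\dots\}^R$. Its initial capital is $\frac132^{j-J-i-1}\prod_r\pi_j(\nu_r)$, and it stakes $2^{-i}\tau_j\ip\nu{z_t}-\eta_j\hat y_t(P)$ on $h_j$.

\smallskip
Let $W_{t-1}$ be the total capital after time $t-1$. Let $W_t(y,P)$ be its next value if $P$ is chosen and $y$ occurs. Fix a weakly dense sequence of probability measures on $[-1,1]$, and rescale it to $Y$.

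\begin{algorithm}[ht]
\caption{Prediction by Amplitude Bands}\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE mixture size $K\ge2$; scale $\Phi>0$
\ENSURE centered prediction $\hat y_t$ at each time $t$
\FOR{$t=1,2,\dots$}
\STATE Observe $z_t$. Take the first $P_t$ in the dense sequence with $\max_{y\in Y}W_t(y,P_t)<W_{t-1}+2^{-t}$
\STATE Predict $\hat y_t=\hat y_t(P_t)$, observe $y_t$, and update all tests
\ENDFOR
\end{algorithmic}
\end{algorithm}

The only assumption is that the given scale is large enough. It implies that every $y_t$ lies in $Y$.

\medskip
(A1) $\nm{(y_1^2,\dots,y_N^2)}\le\Phi/8$.

\begin{theorem}\label{thm:one}
Under (A1), Algorithm~\ref{alg:1} is well defined. For every $w\in\Delta_K$ and every integer $i\ge0$,
\[
\sum_{t=1}^N\big\{(y_t-\hat y_t)^2-(y_t-\ip w{z_t})^2\big\}\lesssim4^i\Phi+2^{-i}\sum_r\bar w_r\nm{z_r^2}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the capital stays bounded.}
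Every factor is jointly continuous in $(y,P)$ and at most $e^{1/2}$. Hence $W_t(y,P)$ is jointly continuous. Every factor also has $P$-mean at most one. For \eqref{eq:factor} this follows from $e^{x-x^2/2}\le1+x+x^2/2$, and for tail tests from $e^{-\gamma}\le1-\gamma/2$ on $[0,1]$.

Ky Fan's inequality \cite{Fan} says the following. If $\Psi(P,Q)$ is continuous in $P$ and affine in $Q$ on a nonempty compact convex set, and $\Psi(P,P)\le c$ for all $P$, then some $P$ satisfies $\sup_Q\Psi(P,Q)\le c$. Taking $\Psi(P,Q)=\int W_t(y,P)\,dQ(y)$ gives a $P$ with $\max_yW_t(y,P)\le W_{t-1}$. By continuity $P_t$ exists, and it is a Borel function of the data. Since $W_0\le1$, we obtain $W_N\le2$.

\smallskip
\emph{Step 2: the forecast tails are no heavier than the observed tails.}
Let $\tilde s$ consist of the numbers $4y_t^2$ $(t\le N)$ and $b_m$ $(m\ge0)$. By (A1) and \eqref{eq:basic}, $\nm{\tilde s}\le\Phi/2+3\Phi/8<\Phi$. We claim that every nondecreasing $f$ on $[0,\infty)$ that vanishes near zero satisfies
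\begin{equation}\label{eq:tail}
\sum_t\big\{f(y_t^2)+E_{P_t}f(y^2)\big\}\le5\sum_nf(\tilde s_n).
\end{equation}
Indeed, $W_N\le2$ gives $\sum_tE_{P_t}\gamma_m\le2\sum_t\gamma_m(y_t)+5(m+1)$. Multiply by $a_m=f(b_m)-f(b_{m+1})$ and sum over $m$. The claim follows because, on $Y$,
\[
f(y^2)\le\sum_ma_m\gamma_m(y)\le f(4y^2),\qquad\text{and}\qquad\sum_m(m+1)a_m=\sum_mf(b_m).
\]

For $\ell_0\le\ell\le L$ let $f_\ell(b)=\min\{1,\ell b/\Phi\}\one\{b>\Phi/q_\ell\}$. Then
\begin{equation}\label{eq:self}
\sum_nf_\ell(\tilde s_n)^2\le\ell,\qquad\sum_nf_\ell(\tilde s_n)\le q_\ell .
\end{equation}
Otherwise, shrink the finitely supported vector $(f_\ell(\tilde s_n))_n$ by a scalar to a vector $c$ that is feasible in \eqref{eq:A} and has $\sum c_n^2=\ell$ or $\sum c_n=q_\ell$. On the support of $c$ we have $\tilde s_n\ge c_n\Phi/\ell$ and $\tilde s_n>\Phi/q_\ell$. In either case $\sum c_n\tilde s_n\ge\Phi$, which contradicts $A_\ell(\tilde s)<\Phi$.

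\smallskip
\emph{Step 3: splitting the regret.}
Put $d_t=\ip w{z_t}-\hat y_t$ and $\kappa_r=\nm{z_r^2}/\Phi$. Since $\hat y_t$ is a projection onto $Z_t$, we have $(E_{P_t}y-\hat y_t)d_t\le0$. The regret at time $t$ is therefore
\[
2(y_t-\hat y_t)d_t-d_t^2\le2(y_t-E_{P_t}y)d_t-d_t^2 .
\]
The residual $y_t-E_{P_t}y$ is the sum of the $u_t$ over all bands. So it suffices to bound $\sum_t(2u_td_t-\alpha d_t^2)$ for each band, with $\alpha=1/4$ for $h_+$ and $h_-$, and $\alpha=2^{-j-2}$ for $h_j$. These values of $\alpha$ have sum at most one. For every band,
\begin{equation}\label{eq:v}
u_t^2\le v_t\le2\{h(y_t)^2+E_{P_t}h^2\}.
\end{equation}

\emph{Step 4: the top band.}
If $\tilde s_n>\beta_J$, then $f_L(\tilde s_n)\ge1/2$. By \eqref{eq:self} there are at most $4L$ such terms, so their sum is at most $4\|\tilde s\|_{(1)}\le4\Phi$. Since $h_+(y)^2\le y^2\one\{y^2>\beta_J\}$, \eqref{eq:tail} and \eqref{eq:v} give
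\[
\sum_t(2u_td_t-d_t^2/4)\le4\sum_tu_t^2\lesssim\Phi .
\]

\emph{Step 5: the low band.}
Use the test with the set $I$ attached to $w$ and with $\nu_r=\lfloor Kw_r\rfloor+1$. The vector $\theta=\frac14((Kw_r/\nu_r)_{r\in I},-1)$ has $\ip\theta{\phi_t}=d_t/4$ and $|\theta|_2^2\le K$. Let
\[
Q_t=H_t^T\Sigma_t^{-1}H_t=\max_{\theta'}\{2\ip{\theta'}{H_t}-\theta'^T\Sigma_t\theta'\},\qquad\lambda_t=\phi_t^T\Sigma_t^{-1}\phi_t .
\]
Then $\sum_t(2u_td_t-d_t^2/4)\le4(Q_N+\Phi)$. Evaluating the maximum for $Q_{t-1}$ at $\theta'=\Sigma_t^{-1}H_{t-1}$ gives $Q_{t-1}\ge H_{t-1}^T\Sigma_t^{-1}H_{t-1}+\zeta_t^2$. Hence
\begin{equation}\label{eq:vaw}
Q_N\le\sum_t(2u_t\zeta_t-\zeta_t^2)+\sum_tu_t^2\lambda_t .
\end{equation}
As $v_t\le4\beta_0$, the factor of this test is at least $\exp\{(2u_t\zeta_t-\zeta_t^2)/(8\beta_0)\}$. So the first sum in \eqref{eq:vaw} is at most $8\beta_0\log\{6\binom RK4^K\}\lesssim\beta_0K\ell_0\lesssim\Phi$.

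For the second sum, let $S$ be a set of at most $n$ times, and put $X=1+n/K^2$. For $t\in S$, deleting the times outside $S$ from $\Sigma_t$ can only increase $\lambda_t$. Also $\phi^T(\Sigma+\phi\phi^T)^{-1}\phi\le\log\{\det(\Sigma+\phi\phi^T)/\det\Sigma\}$ for positive definite $\Sigma$. Telescoping and Hadamard's inequality give
\[
\sum_{t\in S}\lambda_t\le\log\det\Big(\mathrm{Id}+\frac K\Phi\sum_{t\in S}\phi_t\phi_t^T\Big)\le\log(1+Kn)+\sum_{r\in I}\log(1+\nu_r^2\kappa_rX).
\]
Here we used $\hat y_t^2\le\Phi$ and $\sum_{t\in S}z_{r,t}^2\le KX\,T_K(z_r^2)$. Now $\log(1+Kn)\le3K+\log X$, and
\[
\log(1+\nu_r^2\kappa_rX)\le\log X+\nu_r+i+2^{-i}\nu_r\kappa_r .
\]
Since $\sum\nu_r\le2K$ and $\nu_r\le K\bar w_r$, we conclude that
\begin{equation}\label{eq:lev}
\sum_{t\in S}\lambda_t\lesssim\sum_{m=1}^n\frac K{K^2+m}+K\Gamma,\qquad\Gamma=1+i+2^{-i}\sum_r\bar w_r\kappa_r .
\end{equation}
Let $n(b)$ count the terms of $\tilde s$ that exceed $b$, and let $a_t(b)=\one\{y_t^2>b\}+P_t(y^2>b)$. Then $a_t(b)\le2$, and $\sum_ta_t(b)\le5n(b)$ by \eqref{eq:tail}. Thus $\sum_ta_t(b)\lambda_t$ is at most five times the sum of the $n(b)$ largest $\lambda_t$. By \eqref{eq:v} and \eqref{eq:lev},
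\[
\sum_tu_t^2\lambda_t\le2\int_0^{\beta_0}\sum_ta_t(b)\lambda_t\,db\lesssim T_K(\tilde s)+K\beta_0\Gamma\lesssim\Phi\Gamma .
\]
The low band therefore contributes at most a constant times $\Phi\Gamma$.

\smallskip
\emph{Step 6: one middle band.}
Fix $j<J$ and drop the index $j$ from $\ell_j,\tau_j,\delta_j,\eta_j,\pi_j$. Since $\beta_{j+1}\le\Phi/\ell$, we have $h_j(y)^2\le(\Phi/\ell)f_\ell(y^2)$. By \eqref{eq:tail}--\eqref{eq:v}, the numbers $c_t=\ell v_t/\Phi$ satisfy $c_t\le4$, $\sum c_t^2\le40\ell$ and $\sum c_t\le10q_\ell$. So $c/10$ is feasible in \eqref{eq:A}, and
\begin{equation}\label{eq:bilinear}
\tau^2\sum_tv_tz_{r,t}^2\le10\kappa_r .
\end{equation}
Define
\[
\omega_r=1+Rw_r,\quad g_r=\big\lceil\sqrt{1+\log\omega_r}\,\big\rceil,\quad\mu_r=2^iR\delta w_r,\quad D_r=\min\{\delta\omega_rg_r,\ g_r^2\}.
\]
Note that $\delta\le D_r$ and $\min\{\mu_rg_r,g_r^2\}\le2^iD_r$. Independently for each $r$, round $\mu_r$ at random to one of the two adjacent multiples of $g_r$, so that the result $\nu_r$ has mean $\mu_r$. This randomization is used only in the analysis, with the realized sequence held fixed. Let $\KL_r$ be the relative entropy of the law of $\nu_r$ with respect to $\pi$. We claim that
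\begin{equation}\label{eq:round}
\Var(\nu_r)\le2^iD_r,\qquad\KL_r\lesssim4^iD_r .
\end{equation}
The first bound follows from $\Var(\nu_r)\le\min\{\mu_rg_r,g_r^2\}$. If $\mu_r<g_r$, then $\nu_r$ equals $g_r$ with probability $\mu_r/g_r$ and is zero otherwise, so
\[
\KL_r\le2\delta+\frac{\mu_r}{g_r}\log\{2^i\omega_r(g_r+1)\}\lesssim\delta+(1+i)\mu_rg_r .
\]
If $\mu_r\ge g_r$, then $1\le\nu_r\le2\mu_r$, so
\[
\KL_r\le\log(6\mu_r^2/\delta)\le\log(6\cdot4^i\omega_r^2)\lesssim(1+i)g_r^2 .
\]
Both cases give \eqref{eq:round}.

Under this law of $\nu$, the stake $\xi_t$ of the test $(j,i,\nu)$ has mean $\eta d_t$ and variance $4^{-i}\tau^2\sum_r\Var(\nu_r)z_{r,t}^2$. Jensen's inequality and $W_N\le2$ yield
\[
E_\nu\sum_t\big(\xi_tu_t-\tfrac12\xi_t^2v_t\big)\le\sum_r\KL_r+\log(12\cdot2^{J-j+i}).
\]
Multiply by $2/\eta$, and note that $\eta v_t\le4\eta\beta_{j+1}=1/(4\ell_{j+1})\le2^{-j-2}$. With \eqref{eq:bilinear} and \eqref{eq:round}, this gives
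\begin{equation}\label{eq:mid}
\sum_t(2u_td_t-2^{-j-2}d_t^2)\lesssim\frac{J-j+i}\eta+\sum_r(4^i+2^{-i}\kappa_r)\frac{D_r}\eta .
\end{equation}

\emph{Step 7: summing the middle bands.}
We have $1/\eta_j=16\Phi2^{\ell_{j+1}}/R\le32\Phi2^{j-J}$. So the first terms in \eqref{eq:mid} have sum at most a constant times $(1+i)\Phi$. Since $1/\delta_j\le16\cdot8^{\ell_j}$, in band $j$ we have
\[
\frac{D_r}{\eta_j}\le\frac\Phi R\cdot\frac{\min\{\omega_rg_r,\ 16g_r^28^{\ell_j}\}}{\sqrt{\ell_j}} .
\]
For $j<J$, the $\ell_j$ form a geometric progression. Over the $j$ with $\ell_j\ge g_r^2/20$, the terms $\omega_rg_r/\sqrt{\ell_j}$ therefore have sum $\lesssim\omega_r$. For the other $j$, the bound $g_r^2\le4\log(e\omega_r)$ gives $8^{\ell_j}\le\sqrt{e\omega_r}$. The terms $g_r^28^{\ell_j}/\sqrt{\ell_j}$ then have sum $\lesssim g_r^2\sqrt{\omega_r}\lesssim\omega_r$. Hence the sum of $D_r/\eta_j$ over all bands is $\lesssim\Phi\omega_r/R\le\Phi\bar w_r$. Summing \eqref{eq:mid} over $j$ and adding Steps 4 and 5 proves the theorem.
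\end{proof}

\begin{remark}
The usual form of Maurey's argument rounds all weights on one grid. Here the spacing $g_r$ grows with $w_r$. As a result, resolution $r$ is charged mainly in the bands with $\ell_j\asymp\log(e\omega_r)$, and the number of bands does not enter the bound.
\end{remark}

\section{Sequential Prediction from Combinations of Resolutions}

In this section neither $\Phi$ nor $K$ is known. A procedure with a scale parameter $\Phi$ is \emph{restarted according to} $\nm\cdot$ as follows. At first $\Phi=0$ and the centered prediction is $0$. After time $t$, compute $U_t=\nm{(y_1^2,\dots,y_t^2)}$. If $8U_t>\Phi$, set $\Phi=16U_t$ and start a fresh copy at time $t+1$. The old copy is then discarded without being updated.

Algorithm~\ref{alg:2} does this for every $K$. It merges the results by clipped exponential weights, a device also used in \cite{Au,Ge}. Every centered prediction lies in $Z_t$, so the output is a convex combination of the $R$ current predictions, as it is for Mr-split.

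\begin{algorithm}[ht]
\caption{Prediction from Combinations of Resolutions}\label{alg:2}
\begin{algorithmic}[1]
\REQUIRE predictions $\hat x_{r,t}$ and outcomes $x_t$, observed sequentially
\ENSURE prediction $\hat x_{0,t}$ at each time $t$
\STATE For each $K=2,\dots,R$, run Algorithm~\ref{alg:1} restarted according to $\nm\cdot$
\STATE Let $f_{1,t},\dots,f_{2R-1,t}$ be their $R-1$ outputs together with $z_{1,t},\dots,z_{R,t}$
\STATE Run the following rule, restarted according to $\|\cdot\|_{(1)}$. Put $B=\Phi/L$ and start from equal weights. Let $\hat y_t$ be the weighted average of the $[f_{m,t}]_B$. After observing $y_t$, multiply weight $m$ by $\exp\{-([y_t]_B-[f_{m,t}]_B)^2/(8B)\}$
\STATE Output $\hat x_{0,t}=\bar x_t+\hat y_t$
\end{algorithmic}
\end{algorithm}

Our main result makes no assumption on how the data are generated. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
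Let $R\ge2$, $1\le K\le R$ and $N\ge1$.

(a) For all real sequences and all $w\in\Delta_K$, Algorithm~\ref{alg:2} satisfies
\[
\Reg_N(w)\lesssim\sum_{r=1}^R\bar w_r\nm{e_r^2}.
\]

(b) For every $s_1\ge\dots\ge s_N\ge0$,
\[
\inf_{\mathrm{learners}}\ \sup\ \max_{w\in\Delta_K}\Reg_N(w)\asymp\nm s ,
\]
where the supremum is over all sequences with $e_{r,t}^2\le s_t$ for all $r$ and $t$. The learner in the infimum may know $s$, $K$ and $N$.
\end{theorem}

\begin{remark}
Algorithm~\ref{alg:2} knows none of $s$, $K$ and $N$, and it loses only a universal factor. The bound in (a) is a weighted sum over resolutions with total weight $3$, and it contains no maximum over $r$. For this reason, moments of the individual errors will suffice, and no common envelope is needed.
\end{remark}

\section{General Time Series}

We now let the data be random, with arbitrary dependence. The excess prediction error over the best combination of $K$ resolutions is
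\[
\mathcal E_{N,K}=\frac1N\sum_{t=1}^NE(x_t-\hat x_{0,t})^2-\min_{w\in\Delta_K}\frac1N\sum_{t=1}^NE\Big(x_t-\sum_rw_r\hat x_{r,t}\Big)^2 .
\]
We consider two assumptions. Both concern only the marginal laws of the errors.

\medskip
(A2) The squared errors $e_{r,t}^2$, for $1\le r\le R$ and $t\ge1$, are uniformly integrable.

(A3) For some $2<p<\infty$ and $M>0$, we have $N^{-1}\sum_{t\le N}E|e_{r,t}|^p\le M^p$ for $1\le r\le R$.

\medskip
With $\Lambda=\log(eR/K)$, define
\[
\rho=\begin{cases}
(\log R/N)^{1-2/p},&2<p\le4,\\[2pt]
K^{1-4/p}(\Lambda/N)^{1-2/p},&p>4,\ K^2\Lambda\le N,\\[2pt]
\sqrt{\log(eR^2/N)/N},&p>4,\ K^2\Lambda>N.
\end{cases}
\]
The next theorem is proved in Appendix~\ref{app:rates}.

\begin{theorem}\label{thm:rates}
Let $1\le K\le R$ and $N\ge\log(eR)$.

(a) Under (A2), Algorithm~\ref{alg:2} satisfies $\limsup_{N\to\infty}\mathcal E_{N,R}\le0$.

(b) Under (A3), Algorithm~\ref{alg:2} satisfies $\mathcal E_{N,K}\le C_pM^2\rho$, where $C_p$ depends only on $p$.

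(c) For every learner and every $p$ and $M$, there are independent and identically distributed vectors $(x_t,\hat x_{1,t},\dots,\hat x_{R,t})$ that satisfy (A3) and give $\mathcal E_{N,K}\gtrsim M^2\rho$.
\end{theorem}

\begin{remark}
In \cite{YD} each error process converges to a stationary one, and its limiting mean squared error is identified with the second moment of that limit. Convergence in law together with convergence of second moments implies (A2). Part (a) thus gives the conclusion of Theorem~2 of \cite{YD} for Algorithm~\ref{alg:2}. It does so against all convex combinations, with no fourth moment and no knowledge of $N$.
\end{remark}

\begin{example}
For $2<p\le4$ the rate does not depend on $K$. The rate that \cite{GRS} obtains against one predictor is therefore attainable against the whole simplex, without tuning or an envelope. By (c) it cannot be improved, even for $K=1$ and independent data.
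\end{example}

\begin{example}
Let $p=8$ and $K=R\le\sqrt N$. The convex bound of \cite[Corollary 1]{GRS} is $(\log R/N)^{1/2}$. Their single-predictor bound, applied to a grid of $N^{O(R)}$ points of the simplex, is $(R\log N/N)^{3/4}$. The minimax rate is $R^{1/2}N^{-3/4}$. For $R=N^{1/3}$ this equals $N^{-7/12}$, while both of the other bounds are $N^{-1/2}$ up to logarithms.
\end{example}

\section{Conclusion}

The norm \eqref{eq:norm} gives, up to universal constants, the cost of competing with convex combinations of unbounded predictors under squared loss. Under moment conditions there is a threshold at $p=4$. Up to four moments all mixture sizes are equally hard, and beyond four the size enters through $K^{1-4/p}$. It remains open whether the same guarantees can be attained in time polynomial in $R$ and $N$.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Upper bound.}
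Consider a procedure restarted according to $\nm\cdot$. Its successive positive scales at least double, and the last is at most $16\nm{y^2}$. A time that triggers a restart costs at most $2y_t^2+2\hat y_t^2$, which is at most a constant times the new scale. All such times together thus cost $\lesssim\nm{y^2}$. The other times with $\Phi=0$ have zero loss. On the remaining times of each copy, the norm of $(y_t^2)$ is at most $\Phi/8$.

Let $K\ge2$, and number the copies of Algorithm~\ref{alg:1} backwards by $a=0,1,\dots$. Copy $a$ has $\Phi\le16\cdot2^{-a}\nm{y^2}$. Apply Theorem~\ref{thm:one} to it with $i=\lfloor a/4\rfloor$. Both resulting series in $a$ converge, so the restarted algorithm has regret
\begin{equation}\label{eq:restart}
\lesssim\nm{y^2}+\sum_r\bar w_r\nm{z_r^2}.
\end{equation}

Next consider one copy of the rule in line 3 of Algorithm~\ref{alg:2}, without the time that triggers its restart. The map $f\mapsto\exp\{-([y]_B-f)^2/(8B)\}$ is concave on $[-\sqrt B,\sqrt B]$. By Jensen's inequality, the total weight is multiplied at each time by at most $\exp\{-([y_t]_B-\hat y_t)^2/(8B)\}$. So the regret for the clipped data is at most $8B\log(2R)\lesssim\Phi$. Treating $y^2\le B$ and $y^2>B$ separately shows that, when $\hat y^2\le B$,
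\[
(y-\hat y)^2-(y-f)^2\le([y]_B-\hat y)^2-([y]_B-[f]_B)^2+8y^2\one\{y^2>B\}.
\]
Within the copy, the $L$ largest $y_t^2$ have sum at most $\Phi/8$. Hence fewer than $L$ of them exceed $B$, and the last terms have sum at most $\Phi$. Summing over copies, the regret of Algorithm~\ref{alg:2} against each $f_m$ is $\lesssim\|y^2\|_{(1)}\le\nm{y^2}$.

Finally, $y_t=R^{-1}\sum_re_{r,t}$ and $z_{r,t}=y_t-e_{r,t}$. Therefore
\[
\nm{y^2}\le\frac1R\sum_r\nm{e_r^2},\qquad\nm{z_r^2}\le2\nm{y^2}+2\nm{e_r^2}.
\]
This proves (a) for $K=1$, and together with \eqref{eq:restart} for $K\ge2$. The upper bound in (b) follows by monotonicity.

\medskip
\emph{Lower bound for $K=1$.}
In all the lower bounds we draw the sequence at random and bound the expected regret. Put $a_t=\sqrt{s_t}/2$. All outcomes and predictions will lie in $[-a_t,a_t]$, so that $e_{r,t}^2\le s_t$. Unspecified values are zero, and $s_t=0$ for $t>N$.

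For $t\le L$ let $x_t=\pm a_t$ with independent fair signs, and let $2^L$ resolutions realize all the sign patterns. One of them has zero loss, while the learner's expected loss is at least $\|s\|_{(1)}/4$.

\medskip
\emph{Lower bound by $A_\ell$.}
Let $K\ge2$ and $\ell_0\le\ell\le L$. Put $G=\lfloor R2^{-\ell}\rfloor$ and $m=\ell G^2$. Then $1\le G\le K$ and $q_\ell\le2\ell G$. For $b=1,\dots,\ell$ let $B_b=\{t\le m:t\equiv b\bmod\ell\}$, and put $U=\sum_b|s_{B_b}|_2$. Each block has $G^2$ elements, so $\sum_{t\le m}s_t\le GU$ and $U\ge\ell Gs_m$. Since $s$ is nonincreasing, $|s_{B_\ell}|_2\le U/\ell$ and $\sum_{\ell<t\le m}s_t^2\le\ell|s_{B_\ell}|_2^2$. Every feasible $c$ in \eqref{eq:A} thus satisfies
\[
\sum_tc_ts_t\le\sum_{t\le\ell}s_t+\Big(\ell\sum_{\ell<t\le m}s_t^2\Big)^{1/2}+q_\ell s_m\le4U .
\]
Hence $A_\ell(s)\le4U$.

Take independent fair signs $\varepsilon_t$ and $\xi_{g,t}$, for $t\le m$ and $g\le G$. Let $x_t=a_t\varepsilon_t$. For each $g\le G$ and $\sigma\in\{\pm1\}^\ell$, one resolution predicts $a_t\sigma_b\xi_{g,t}/3$ at the times $t\in B_b$. The learner's expected loss is at least $\sum_{t\le m}a_t^2$.

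In group $g$, select in hindsight $\sigma_{g,b}=\operatorname{sign}\sum_{t\in B_b}s_t\varepsilon_t\xi_{g,t}$, with $\operatorname{sign}0=1$. Let $w$ be uniform on the $G$ selected resolutions. For $t\in B_b$ put $\chi_{g,t}=\sigma_{g,b}\varepsilon_t\xi_{g,t}$. These variables are independent and identically distributed across $g$. Their mean $\mu_t$ lies in $[0,1]$, because the sign function is nondecreasing. Khintchine's inequality, $E|\sum_ts_t\varepsilon_t|\ge|s|_2/2$, applied in each block gives $\sum_{t\le m}s_t\mu_t\ge U/2$. The loss of $w$ at time $t$ is $a_t^2\{1-\sum_g\chi_{g,t}/(3G)\}^2$. The expected regret is therefore at least
\[
\frac14\sum_{t\le m}s_t\Big\{\frac23\mu_t-\frac19\Big(\mu_t^2+\frac1G\Big)\Big\}\ge\frac14\Big(\frac5{18}-\frac19\Big)U\ge\frac{A_\ell(s)}{96}.
\]

\emph{Lower bound by $T_K$.}
For $r<K$ let $\hat x_{r,t}=a_t\xi_{r,t}$, with independent fair signs. Draw $w_1,\dots,w_{K-1}$ independently with density $4K\sin^2(2\pi Ku)$ on $[0,1/(2K)]$. Put the remaining weight on resolution $K$, which predicts zero. Let $x_t=\pm a_t$ have conditional mean $a_t\sum_{r<K}w_r\xi_{r,t}$.

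For $a_t>0$ define the estimator $\hat w_r=E(\hat x_{0,t}\xi_{r,t}\mid\text{past})/a_t$. By Bessel's inequality, the expected regret at time $t$ is
\[
E\Big(\hat x_{0,t}-a_t\sum_{r<K}w_r\xi_{r,t}\Big)^2\ge a_t^2\sum_{r<K}E(\hat w_r-w_r)^2 .
\]
For a smooth model and a smooth prior that vanishes at its endpoints, the van Trees inequality \cite[Chapter 2]{TsB} bounds the Bayes squared risk below by the reciprocal of the sum of two terms: the Fisher information of the prior and the mean Fisher information of the data. We apply it to $w_r$ given the other weights. The prior has information $16\pi^2K^2$, and each observation has information at most $4/3$. So $E(\hat w_r-w_r)^2\gtrsim1/(K^2+t)$. Summing over $r$ and $t$ gives expected regret $\gtrsim T_K(s)$.

The larger of the last two lower bounds is $\gtrsim\nm s$, which proves (b).\qed

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

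Theorem~\ref{thm:main}(a), applied to a deterministic minimizer $w$, gives
\begin{equation}\label{eq:exp}
\mathcal E_{N,K}\lesssim N^{-1}\max_rE\nm{e_r^2}.
\end{equation}
Write $c^\circ_n=K/(K^2+n)$ for the weights in $T_K$. Note that $|c^\circ|_2\le1$.

\medskip
(a) For $s$ of length $N$ and $b>0$, split $s_t\le b+(s_t-b)_+$. The Cauchy--Schwarz inequality and \eqref{eq:basic} give $\nm s\le2b\sqrt{LN}+\frac32\sum_t(s_t-b)_+$. Hence
\[
\mathcal E_{N,R}\lesssim b\sqrt{L/N}+\sup_{r,t}E(e_{r,t}^2-b)_+ .
\]
Let $N\to\infty$ and then $b\to\infty$.

\medskip
(b) Let $p'=p/(p-2)$. By Jensen's inequality, $E|e_r^2|_{p/2}\le M^2N^{2/p}$. For $K=1$ the claim follows from $\|s\|_{(1)}\le L^{1-2/p}|s|_{p/2}$. For $K\ge2$, by \eqref{eq:exp} and H\"older's inequality, it suffices to show that $|c|_{p'}\le C_pN^{1-2/p}\rho$. Here $c$ is $c^\circ$ or is feasible in \eqref{eq:A} for some $\ell_0\le\ell\le L$, and it is restricted to $N$ coordinates.

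If $p\le4$, then $p'\ge2$. So feasible vectors have $|c|_{p'}\le L^{1-2/p}$, and $|c^\circ|_{p'}\le1$.

If $p>4$, then interpolation gives, for feasible $c$,
\begin{equation}\label{eq:interp}
|c|_{p'}\le|c|_1^{1-4/p}|c|_2^{4/p}\le(R2^{-\ell})^{1-4/p}\ell^{1-2/p}.
\end{equation}
Write $\ell=\ell_0+j$, so that $R2^{-\ell}\le K2^{-j}$ and $\ell\le\ell_0(1+j)$. Then \eqref{eq:interp} is at most $C_pK^{1-4/p}\Lambda^{1-2/p}$. Comparison with an integral gives $|c^\circ|_{p'}\le C_pK^{1-4/p}$. This settles the second case of $\rho$.

In the third case $N<K^2\Lambda\le R^2$. The inequality $|c|_{p'}\le N^{1/2-2/p}|c|_2$ handles $c^\circ$ and all $\ell$ with $2^\ell\le R^2/N$. For larger $\ell$ we have $R2^{-\ell}\le\sqrt N2^{-\ell/2}$, so \eqref{eq:interp} is at most $C_pN^{1/2-2/p}$.

\medskip
(c) Fix an integer $1\le G\le\min\{K,R/2\}$, and form $G$ groups of $b=\lfloor R/G\rfloor\ge2$ resolutions. Choose one member of each group independently and uniformly, and let $w$ be uniform on the chosen members. Put
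\[
\vartheta=\min\Big\{1,\frac{G^2\log b}{10N}\Big\},\qquad a=\frac M2\vartheta^{-1/p}.
\]
Given $w$, the times are independent, and each is active with probability $\vartheta$. At an inactive time all values are zero. At an active time $\hat x_{r,t}=a\xi_{r,t}/2$ with independent fair signs, and $x_t=\pm a$ has conditional mean $a\ip w{\xi_t}/2$. Assumption (A3) holds for every $w$.

The relative entropy between two laws on $\{\pm1\}$ with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$. So if two choices of $w$ differ in one group, the laws of the whole sample have relative entropy at most $N\vartheta/G^2\le(\log b)/10$. Fano's inequality \cite[Chapter 2]{TsB} bounds the average error probability among $b$ hypotheses with pairwise relative entropy at most $D$ below by $1-(D+\log2)/\log b$. For $b=2$, Pinsker's inequality gives the bound $(1-\sqrt{D/2})/2$. Thus any guess of the chosen member of a group is wrong with probability at least $1/4$, even when the other choices are known.

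Put $\hat w_r=(2/a)E(\hat x_{0,t}\xi_{r,t}\mid\text{past},\ t\text{ active})$, and guess the member of each group that maximizes $\hat w_r$. A wrong guess contributes at least $1/(2G^2)$ to $|\hat w-w|_2^2$. By Bessel's inequality, the expected regret at each time is at least $\vartheta a^2/(32G)$. Hence some $w$ gives
\begin{equation}\label{eq:lower}
\mathcal E_{N,K}\gtrsim\frac{M^2}G\min\Big\{1,\frac{G^2\log(eR/G)}N\Big\}^{1-2/p}.
\end{equation}
If $R/2<G\le K$, using $\lfloor R/2\rfloor$ groups changes only the constant. So \eqref{eq:lower} holds for all $G\le K$.

The choices $G=1$ and $G=K$ give the first two cases of $\rho$. In the third case, take the least $G$ with $G^2\log(eR/G)>N$. Then $2\le G\le K$ and $G-1\le\sqrt N$, so $(G-1)^2\le N/\log(eR/\sqrt N)$. Now \eqref{eq:lower} gives $\mathcal E_{N,K}\gtrsim M^2/G\gtrsim M^2\rho$.\qed

\begin{thebibliography}{99}\small
\bibitem{Au} J.-Y. Audibert. Fast learning rates in statistical inference through aggregation. \emph{Annals of Statistics}, 37, 2009.
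\bibitem{AW} K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43, 2001.
\bibitem{BT} B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Annals of Applied Probability}, 18, 2008.
\bibitem{CKZV} A. Chernov, Y. Kalnishkan, F. Zhdanov, and V. Vovk. Supermartingales in prediction with expert advice. \emph{Theoretical Computer Science}, 411, 2010.
\bibitem{DT} A. Dalalyan and A. B. Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. \emph{Machine Learning}, 72, 2008.
\bibitem{dR} S. de Rooij, T. van Erven, P. Gr\"unwald, and W. Koolen. Follow the leader if you can, hedge if you must. \emph{Journal of Machine Learning Research}, 15, 2014.
\bibitem{Fan} K. Fan. A minimax inequality and applications. In \emph{Inequalities III}. Academic Press, 1972.
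\bibitem{Ge} S. Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. \emph{Journal of Machine Learning Research}, 14, 2013.
\bibitem{GY} S. Gerchinovitz and J. Y. Yu. Adaptive and optimal online linear regression on $\ell^1$-balls. \emph{Theoretical Computer Science}, 519, 2014.
\bibitem{GRS} C. Giraud, F. Roueff, and A. Sanchez-Perez. Aggregation of predictors for nonstationary sub-linear processes and online adaptive forecasting of time varying autoregressive processes. \emph{Annals of Statistics}, 43, 2015.
\bibitem{GO} L. Gy\"orfi and G. Ottucs\'ak. Sequential prediction of unbounded stationary time series. \emph{IEEE Transactions on Information Theory}, 53, 2007.
\bibitem{Lo} K. Lounici. Generalized mirror averaging and $D$-convex aggregation. \emph{Mathematical Methods of Statistics}, 16, 2007.
\bibitem{Me} S. Mendelson. On aggregation for heavy-tailed classes. arXiv:1502.07097, 2015.
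\bibitem{MS} S. J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proceedings of the American Mathematical Society}, 109, 1990.
\bibitem{MEH} A. Moulin, E. Esposito, and D. van der Hoeven. When lower-order terms dominate: adaptive expert algorithms for heavy-tailed losses. \emph{NeurIPS}, 2025. arXiv:2506.01722.
\bibitem{SI} Y. Shibukawa and S. Ito. Prediction with expert advice under heavy-tailed losses. arXiv:2610.14904, 2026.
\bibitem{Ts} A. B. Tsybakov. Optimal rates of aggregation. \emph{COLT}, 2003.
\bibitem{TsB} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Vo01} V. Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69, 2001.
\bibitem{Vo06} V. Vovk. Predictions as statements and decisions. arXiv:cs/0606093, 2006.
\bibitem{YD} Y. Yang and J. Ding. Learning time series from scale information. arXiv:2103.10026, 2021.
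\end{thebibliography}

\end{document}
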